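\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,fullpage}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\bs}{\boldsymbol}
\newcommand{\cl}{\mathcal}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\K}{\overline{\mathcal K}}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\at}[1]{\|#1\|_\sharp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Exact Error of Consistent Basis Pursuit\\ for Arbitrary Norms and Signals in Quantized Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Consistent Basis Pursuit (CoBP), which estimates a signal from $M$ dithered random projections, quantized at resolution $\delta$, by minimizing a norm among the vectors that reproduce the data. Moshtaghpour et al.\ bounded its error by $O(M^{-1/4})$, and later work gives $M^{-1/3}$ up to logarithms. We determine the error itself. For a Gaussian matrix, any norm and any fixed signal, it concentrates around the radius at which a localized Gaussian width touches an explicit curve, provided this radius is at most $\delta$. It follows that CoBP obeys a Euclidean oracle inequality for every norm, without tuning. It also follows that its error on well-conditioned $n\times n$ matrices of small rank $k$ is asymptotic to $2\sqrt{2\pi}\,\delta nk/M$. For sub-Gaussian matrices, we prove a bound that holds for all signals simultaneously and depends on each signal only through its own local complexity. It has no bias term, and it ranges from $M^{-1/3}$, with no logarithm, to $M^{-1}\log M$.
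\end{abstract}

\section{Introduction}

Compressed Sensing (CS) recovers a structured signal, such as a sparse vector or a low-rank matrix, from few random projections. Without quantization, the performance of convex recovery is known precisely for every norm and every signal. It is governed by the dimension of a descent cone \cite{CRPW,ALMT}. Our knowledge is much coarser once the projections are quantized.

Moshtaghpour, Jacques, Cambareri, Degraux and De Vleeschouwer \cite{M+} studied Consistent Basis Pursuit (CoBP), which minimizes an atomic norm over the quantization cell of the signal $\bs x_0$. For Gaussian matrices and a signal set of Gaussian width $w$, they proved that its solution $\bs x^*$ has error $O((w^2/M)^{1/4})$. For other sub-Gaussian matrices their bound has an extra term that does not decay. The exponent has since been raised to $1/3$, up to logarithms (see Sec.~\ref{sec:known}). Such worst-case bounds do not tell us what CoBP does on a given signal. In particular, they do not explain the decay close to $M^{-1}$ seen in the experiments of \cite{M+}.

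We prove two main results, both for an arbitrary norm. The first (Prop.~\ref{prop:exact}) concerns Gaussian matrices and a fixed signal. We define a deterministic radius $r_*$ and prove a non-asymptotic form of
$$
\|\bs x^*-\bs x_0\|_2=(1+o(1))\,r_*\qquad\text{whenever }\ \delta/M\ll r_*\leq\delta .
$$
This gives exact constants (Sec.~\ref{sec:constants}). It also gives, with high probability, the oracle inequality
$$
\|\bs x^*-\bs x_0\|_2\ \lesssim\ \inf_{\|\bs z\|_2\leq1}\Big\{\|\bs x_0-\bs z\|_2+\frac{\delta\,d(\bs z)}{M}\Big\}
$$
when the infimum is below $\delta/200$ (Cor.~\ref{cor:oracle}). Here $d(\bs z)$ is essentially the descent cone dimension at $\bs z$.

The second result (Prop.~\ref{prop:prox} and Cor.~\ref{cor:unif}) concerns sub-Gaussian matrices and is uniform, like the guarantees of \cite{M+}, which it strengthens. On a single event, every signal of the unit ball is recovered with an accuracy fixed by the local widths at that signal. No covering number of a signal class is needed: we show that, for any norm, few signals can have small local widths.

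Sec.~\ref{sec:model} sets the model and reviews earlier work. Sec.~\ref{sec:prox} bounds the distance between consistent vectors. Sec.~\ref{sec:cobp} analyzes CoBP for Gaussian and non-Gaussian matrices, and Sec.~\ref{sec:constants} evaluates $r_*$ in three settings.

\medskip
\noindent\emph{Conventions:} $\B^N$ is the Euclidean unit ball, $\B(\bs x,r):=\bs x+r\B^N$, and $\dist$ is the Euclidean distance. A set is $r$-separated if its points are at mutual distance at least $r$. We write $a_+:=\max(a,0)$, $\gamma\sim\cl N(0,1)$ and $\bs g\sim\cl N(0,\bs I_N)$. The width of a set is $w(\cl T):=\E\sup_{\bs u\in\cl T}\scp{\bs g}{\bs u}$, with $w(\emptyset)=-\infty$. It is translation invariant, is nonnegative on nonempty sets, and agrees with the width of \cite{M+} on symmetric sets. Matrices are identified with their vectorizations. The constants $C,c>0$, and those implicit in $\lesssim$, may change from line to line. They are universal, except in Secs.~\ref{sec:prox} and~\ref{sec:nongauss}, where they depend on the sub-Gaussian norm $\alpha$.

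We use standard tools from \cite{BLM,V}: symmetrization, contraction, the Chernoff, Bernstein and bounded difference inequalities, and the following two facts. An $L$-Lipschitz function of $\bs g$ has variance at most $L^2$ and deviates from its mean by more than $u$ with probability at most $2e^{-u^2/(2L^2)}$. If $\cl T$ contains $i$ points that are $r$-separated, then $r\sqrt{\log i}\leq Cw(\cl T)$ (Sudakov's inequality).

\section{Quantized Sensing of Signals with Low Local Complexity}
\label{sec:model}

\subsection{Signal Model}

Let $\at{\cdot}$ be any norm on $\R^N$. For $\bs x\in\B^N$ and $r,s\geq0$, set
$$
\K_s:=\{\bs u\in\B^N:\at{\bs u}\leq s\},\qquad W_{\bs x}(r,s):=w\big(\K_s\cap\B(\bs x,r)\big).
$$
The function $W_{\bs x}$ is nondecreasing in each variable. Since $\{(\bs u,r,s):\bs u\in\K_s\cap\B(\bs x,r)\}$ is closed and convex, $W_{\bs x}$ is jointly concave. It is upper semicontinuous by compactness of $\B^N$ and Fatou's lemma.

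We measure the complexity of a single signal, for $r>0$ and $\epsilon\in(0,1]$, by
$$
d(\bs x,r):=1+\frac{W_{\bs x}(r,\at{\bs x})^2}{r^2},\qquad
d(\bs x):=\sup_{r>0}d(\bs x,r),\qquad
\Gamma(\bs x,\epsilon):=\int_\epsilon^2 d(\bs x,r)\,\frac{{\rm d}r}{r}.
$$
The number $d(\bs x)-1$ is at most the statistical dimension of the descent cone of the norm at $\bs x$. Hence $d(\bs x)\lesssim K\log(eN/K)$ for $K$-sparse vectors and the $\ell_1$-norm, and $d(\bs x)\lesssim nk$ for $n\times n$ matrices of rank $k$ and the nuclear norm \cite{CRPW,ALMT}.

By concavity, $d(\bs x,r)$ is nonincreasing in $r$, while $r^2d(\bs x,r)$ is nondecreasing. Integrating over $[\epsilon,2\epsilon]$ and over $[\eta\epsilon,\epsilon]$ gives, for $\epsilon,\eta\in(0,1]$,
\begin{equation}
\label{eq:Gamma}
\Gamma(\bs x,\epsilon)\geq\max\{\log(2/\epsilon),\ \tfrac38 d(\bs x,\epsilon)\},\qquad
\Gamma(\bs x,\eta\epsilon)\leq2\eta^{-2}\,\Gamma(\bs x,\epsilon).
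\end{equation}
Moreover, $\Gamma(\cdot,\epsilon)$ is continuous. Indeed, $\K_s$ is continuous in $s$ for the Hausdorff distance, since $(s/s')\K_{s'}\subset\K_s\subset\K_{s'}$ for $s<s'$ and $\K_s$ shrinks to $\{\bs 0\}$ as $s\to0$. Intersecting two convex sets containing $\bs 0$ with $r\B^N$ at most doubles their Hausdorff distance. So $d(\cdot,r)$ is continuous, and it is bounded by $N+1$.

\subsection{Sensing Model and Reconstruction Program}

With $\cl Q(t):=\delta(\lfloor t/\delta\rfloor+\frac12)$ acting on each component, we observe
$$
\bs A(\bs x_0):=\cl Q(\bs\Phi\bs x_0+\bs\xi),\qquad \bs x_0\in\B^N .
$$
The dither $\bs\xi$ is known, uniform on $[-\delta/2,\delta/2]^M$ and independent of $\bs\Phi$. The rows $\bs\varphi_i$ of $\bs\Phi\in\R^{M\times N}$ are independent copies of a symmetric random vector $\bs\varphi$ such that, for all unit $\bs v$ and all $p\geq1$,
\begin{equation}
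\label{eq:sg}
\E\scp{\bs\varphi}{\bs v}^2=1,\qquad(\E|\scp{\bs\varphi}{\bs v}|^p)^{1/p}\leq\alpha\sqrt p .
\end{equation}
This covers the matrices with independent entries used in \cite{M+}.

We call $\bs u$ \emph{consistent} with $\bs x$ if $\|\bs\Phi\bs u+\bs\xi-\bs A(\bs x)\|_\infty\leq\delta/2$. These vectors form a closed convex set containing $\bs x$. The program of \cite{M+} is
\begin{equation}
\bs x^*\in\argmin\{\at{\bs u}:\ \bs u\in\B^N,\ \bs u\text{ consistent with }\bs x_0\}.\tag{CoBP}
\end{equation}
All our statements hold for every minimizer.

\subsection{Earlier Guarantees}
\label{sec:known}

Building on \cite{Jw}, the analysis of \cite{M+} gives error $\epsilon$ on all of $\K_s$ from $M\gtrsim(2+\delta)^4\delta^{-2}\epsilon^{-4}w(\K_s)^2$ Gaussian measurements. In the non-Gaussian case it adds a constraint $\|\bs u\|_\infty\leq\lambda$ and incurs a bias proportional to $\lambda$. Dirksen and Mendelson \cite{DM} showed that dithered one-bit measurements suffer no such bias. Jung, Maly, Palzer and Stollenwerk \cite{JMPS} then reached $M^{-1/3}$, up to logarithms, on convex sets with multi-bit quantizers; see also \cite{CY}. This exponent is optimal on $\ell_1$-balls in the one-bit model \cite{CMY}. Uniform bounds in terms of local widths taken over a whole signal class appear in \cite{GS}.

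On sparse vectors and low-rank matrices, the rate $M^{-1}$ is known up to logarithms for nonconvex methods that are given the sparsity or the rank \cite{Je,MM,CY}. Chen and Maleki \cite{CM} added instance optimality for sparse one-bit recovery. Yi and Neykov \cite{YN} obtained a rate $M^{-1}$, up to logarithms, for a convex sparse regression method under uniform noise.

Exact error formulas exist in neighboring problems. They cover regularized M-estimators \cite{TAH} and support vector regression \cite{SKA} when $M$ is proportional to $N$, and least squares over a fixed convex set \cite{Ch,Han,ZKSS}. We borrow from Chatterjee \cite{Ch} the idea of locating an error at the maximizer of a localized width minus a convex function. We know of no earlier formula of this kind for CoBP, where the relevant level set of the norm is itself random.

\section{Local Proximity of Consistent Vectors}
\label{sec:prox}

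This section bounds the distance between a signal and any consistent vector of no larger norm. We first show, by a chaining argument, that signals of low complexity are rare.

\begin{lemma}
\label{lem:kraft}
If $\epsilon\in(0,1]$ and $\cl P\subset\B^N$ is $\epsilon$-separated, then $\sum_{\bs x\in\cl P}e^{-C\Gamma(\bs x,\epsilon)}\leq1$.
\end{lemma}

\begin{proof}
Let $r_j:=2^j\epsilon$, let $J$ be the first index with $r_J>2$, and put $\cl P_0:=\cl P$. To form $\cl P_{j+1}$, scan $\cl P_j$ by increasing norm $\at{\cdot}$, and keep a point if it is at distance at least $r_{j+1}$ from all those already kept. Each point of $\cl P_j$ then has a parent in $\cl P_{j+1}$, possibly itself, at distance less than $r_{j+1}$ and of no larger norm. The set $\cl P_J$ has at most one point.

Let $\bs x=\bs x^{(0)},\dots,\bs x^{(J)}$ be the ancestors of $\bs x\in\cl P$. Order the children of each point by increasing norm, and let $i_j$ be the rank of $\bs x^{(j)}$ among the children of $\bs x^{(j+1)}$. The word $(i_j)_{j<J}$ determines $\bs x$. The first $i_j$ of these children are $r_j$-separated and have norm at most $\at{\bs x}$. They lie within $r_{j+1}+(r_1+\dots+r_{j+1})\leq6r_j$ of $\bs x$. Sudakov's inequality thus gives $\log(2i_j^2)\leq Cd(\bs x,6r_j)$.

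Since $d(\bs x,\cdot)$ is nonincreasing, $\sum_{j<J}d(\bs x,6r_j)\leq2\Gamma(\bs x,\epsilon)/\log2$. To see this, compare the term $j=0$ with the integral over $[\epsilon,2\epsilon]$, and each other term with the integral over $[r_{j-1},r_j]$. Therefore
$$
\sum_{\bs x\in\cl P}e^{-C\Gamma(\bs x,\epsilon)}\leq\Big(\sum_{i\geq1}\frac1{2i^2}\Big)^J\leq1.\qedhere
$$
\end{proof}

The next lemma separates vectors near a fixed point. It combines the small-ball argument of \cite{DM} with a selection of the rows that have a nearby threshold, as in \cite{YN,CMY}. We write $m_\epsilon:=M/(1+\delta/\epsilon)$.

\begin{lemma}
\label{lem:sep}
There is $\eta_0\in(0,1)$, depending only on $\alpha$, with the following property. Fix $\bs z\in\R^N$ and a compact set $\cl T\subset\epsilon\B^N$ with $m_\epsilon\geq Cw(\cl T)^2/\epsilon^2$. With probability at least $1-3e^{-cm_\epsilon}$, for all $\bs a,\bs b\in\cl T$ with $\|\bs a\|_2\leq\eta_0\epsilon$ and $\|\bs b\|_2=\epsilon$, the vector $\bs z+\bs b$ is not consistent with $\bs z+\bs a$.
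\end{lemma}

\begin{proof}
By \eqref{eq:sg}, symmetry and the Paley--Zygmund inequality, there is $\kappa>0$ such that $\P(\scp{\bs\varphi}{\bs v}\geq3/4)\geq\kappa$ for all unit $\bs v$. Put $\eta_0:=\kappa/16$.

Let $I$ be the set of indices for which the interval $\scp{\bs\varphi_i}{\bs z}+\xi_i+(\epsilon/4,\epsilon/2)$ meets the threshold set $\delta\mathbb Z$. Given $\bs\Phi$, the indices belong to $I$ independently, with probability $\min(1,\epsilon/(4\delta))$. Hence $I$ is independent of $\bs\Phi$, and $m:=|I|\geq m_\epsilon/8$ except with probability $e^{-m_\epsilon/32}$. We condition on such an $I$.

Let $F_1(y):=\min(1,4y_+/\epsilon)$ and $F_2(y):=F_1(y-\epsilon/2)$. For $F\in\{F_1,-F_2\}$, consider
$$
Z_F:=\sup_{\bs h\in\cl T}\frac1m\sum_{i\in I}\big(F(\scp{\bs\varphi_i}{\bs h})-\E F(\scp{\bs\varphi}{\bs h})\big).
$$
With independent signs $\varepsilon_i$, symmetrization and contraction give
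$$
\E Z_F\leq\frac8{\epsilon m}\,\E\sup_{\bs h\in\cl T}\sum_{i\in I}\varepsilon_i\scp{\bs\varphi_i}{\bs h}\leq\frac{Cw(\cl T)}{\epsilon\sqrt m}\leq\frac\kappa8 .
$$
The middle step is Talagrand's comparison theorem \cite[Ch.~8]{V}, which states that $\E\sup_{\cl T}\scp{\bs y}{\bs h}\lesssim w(\cl T)$ for any centered random vector $\bs y$ of bounded sub-Gaussian norm. By bounded differences, both suprema are at most $\kappa/4$, except with probability $2e^{-m\kappa^2/32}$.

Now $\E F_1(\scp{\bs\varphi}{\bs a})\leq4\eta_0=\kappa/4$ and $\E F_2(\scp{\bs\varphi}{\bs b})\geq\kappa$. So some $i\in I$ has $F_2(\scp{\bs\varphi_i}{\bs b})>F_1(\scp{\bs\varphi_i}{\bs a})$. This forces $\scp{\bs\varphi_i}{\bs b}>\epsilon/2$ and $\scp{\bs\varphi_i}{\bs a}<\epsilon/4$. A threshold then lies strictly between the two dithered measurements.
\end{proof}

\begin{proposition}[Signal-dependent consistency width]
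\label{prop:prox}
Let $t\geq0$. With probability at least $1-e^{-t}$, the following holds for all $\bs x\in\B^N$ and all $\epsilon\in(0,1]$. If
\begin{equation}
\label{eq:cond}
M\geq C\,(1+\delta/\epsilon)\,\big(\Gamma(\bs x,\epsilon)+t\big),
\end{equation}
then every $\bs u\in\B^N$ that is consistent with $\bs x$ and has $\at{\bs u}\leq\at{\bs x}$ satisfies $\|\bs u-\bs x\|_2\leq\epsilon$.
\end{proposition}

\begin{proof}
Fix first $\epsilon=2^{-j}$ with $j\geq1$. For a large constant $L$, consider the compact set
$$
\cl S_\epsilon:=\{\bs x\in\B^N:\Gamma(\bs x,\epsilon)+t\leq m_\epsilon/L\},
$$
and suppose it is nonempty. Pick a point of largest norm $\at{\cdot}$ in it, delete the open ball of radius $\eta_0\epsilon$ around that point, and repeat on what remains. This yields an $\eta_0\epsilon$-separated set $\cl Z$. Each $\bs x\in\cl S_\epsilon$ has some $\bs z\in\cl Z$ with $\|\bs x-\bs z\|_2<\eta_0\epsilon$ and $\at{\bs x}\leq\at{\bs z}$. By Lemma~\ref{lem:kraft} and \eqref{eq:Gamma}, $\log|\cl Z|\leq Cm_\epsilon/L$.

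Apply Lemma~\ref{lem:sep} to each $\bs z\in\cl Z$, with $\cl T=(\K_{\at{\bs z}}-\bs z)\cap\epsilon\B^N$. Its hypothesis holds by \eqref{eq:Gamma} if $L$ is large. Since $m_\epsilon\geq L(\log(2/\epsilon)+t)$, the total failure probability is at most $3e^{-cm_\epsilon/2}\leq\epsilon e^{-t}$, again for $L$ large. Summing over $j$ gives at most $e^{-t}$.

On the remaining event, take $\bs x\in\cl S_\epsilon$, its point $\bs z$, and $\bs u$ as in the statement. The segment from $\bs x$ to $\bs u$ lies in $\K_{\at{\bs z}}$, and all its points are consistent with $\bs x$. By Lemma~\ref{lem:sep}, it cannot meet the sphere of radius $\epsilon$ around $\bs z$. Thus $\|\bs u-\bs x\|_2\leq2\epsilon$.

Finally, let $\bs x$ satisfy \eqref{eq:cond} at an arbitrary accuracy $\epsilon'\in(0,1]$, with $C=128L$. Take the dyadic $\epsilon\in(\epsilon'/4,\epsilon'/2]$. Then $\Gamma(\bs x,\epsilon)\leq32\Gamma(\bs x,\epsilon')$ and $m_\epsilon\geq m_{\epsilon'}/4$, so $\bs x\in\cl S_\epsilon$.
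\end{proof}

\section{Error of Consistent Basis Pursuit}
\label{sec:cobp}

Prop.~\ref{prop:prox} applies to CoBP because $\at{\bs x^*}\leq\at{\bs x_0}$. For Gaussian matrices we can also exploit the minimality of $\at{\bs x^*}$, and we begin with this case.

\subsection{Gaussian Matrices}

Let $\bs\Phi$ have independent $\cl N(0,1)$ entries. Fix $\bs x_0\in\B^N$, and write $s_0:=\at{\bs x_0}$ and $W:=W_{\bs x_0}$. With $U$ uniform on $[0,\delta]$ and independent of $\gamma$, define
$$
\chi(r):=\big(2M\,\E(r\gamma-U)_+^2\big)^{1/2},\qquad
\chi_0(r):=\Big(\frac{c_0Mr^3}{\delta}\Big)^{1/2},\qquad c_0:=\frac23\sqrt{\frac2\pi}.
$$
Given $\bs\Phi$, the residual $\bs\nu:=\bs\Phi\bs x_0+\bs\xi-\bs A(\bs x_0)$ is uniform on the cube $\cl C:=[-\delta/2,\delta/2]^M$. It is therefore independent of $\bs\Phi$. A vector $\bs x_0+\bs h$ is consistent with $\bs x_0$ exactly when $\bs\Phi\bs h+\bs\nu\in\cl C$. Take $\bs g$ and $\bs\gamma\sim\cl N(0,\bs I_M)$ independent of each other and of $\bs\nu$, and set
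$$
X(r):=\max_{\|\bs v\|_2=1}\ \scp{\bs v}{r\bs\gamma+\bs\nu}-\tfrac\delta2\|\bs v\|_1 .
$$
This function is convex, with $X(0)\leq0$ and $X(r)_+=\dist(r\bs\gamma+\bs\nu,\cl C)$.

\begin{lemma}
\label{lem:chi}
The function $\chi$ is increasing and strictly convex, and $(1-r/\delta)\chi_0(r)\leq\chi(r)\leq\chi_0(r)$. For $0<r\leq2\delta$ and $t>0$,
$$
\chi''(r)\geq c\sqrt{M/(\delta r)},\qquad\P\big(|X(r)_+-\chi(r)|>Cr\sqrt t\big)\leq2e^{-t}.
$$
\end{lemma}

\begin{proof}
By scaling, take $\delta=1$. For $\psi(r):=2\E(r\gamma-U)_+^2$ we have
$$
\psi'(r)=4\E\,\gamma(r\gamma-U)_+,\qquad\psi''(r)=4\E\,\gamma^2\mathbf 1_{\{r\gamma>U\}}=4\E\,\gamma^2\min(r\gamma_+,1).
$$
Since $y-y^2\leq\min(y,1)\leq y$, we get $6c_0r-6r^2\leq\psi''\leq6c_0r$. Integrating twice gives $c_0r^3-r^4/2\leq\psi\leq c_0r^3$. As $c_0>1/2$, the comparison with $\chi_0$ follows.

Next, $(\sqrt\psi)''=(2\psi\psi''-\psi'^2)/(4\psi^{3/2})$ is continuous on $(0,\infty)$. It is positive by the Cauchy--Schwarz inequality, which is strict here. It is asymptotic to $\frac34\sqrt{c_0/r}$ as $r\to0$. This proves the bound on $\chi''$, which in turn gives $\chi\geq c\chi_0$ on $[0,2]$.

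Finally, $X(r)_+^2$ is a sum of $M$ independent copies of $Z:=(|r\gamma_1+\nu_1|-\frac12)_+^2$, and
$$
\E Z^j=2\E(r\gamma-U)_+^{2j}\leq\frac{r^{2j+1}\E|\gamma|^{2j+1}}{2j+1}\leq\frac{j!}2\,r\,(2r^2)^j\qquad(j\geq1).
$$
In particular $\E X(r)_+^2=\chi(r)^2$. By Bernstein's inequality, with probability at least $1-2e^{-t}$,
$$
|X_+^2-\chi^2|\leq\sqrt{8Mr^5t}+2r^2t\leq Cr\sqrt t\,\chi+2r^2t .
$$
With $D:=|X_+-\chi|$, the left side is at least $D\max(D,\chi)$. Hence $D\lesssim r\sqrt t$.
\end{proof}

\paragraph{The Critical Radius:} We lower the level $s$ until the curve $W(\cdot,s)$ just touches $\chi$. Formally, put $G(r,s):=W(r,s)-\chi(r)$ and $\Lambda(s):=\max_{r\geq0}G(r,s)$, and define
\begin{equation}
\label{eq:rstar}
s_*:=\min\{s\geq0:\Lambda(s)\geq0\},\qquad r_*:=\text{the maximizer of }G(\cdot,s_*).
\end{equation}
These are well defined. The set $\{(r,s):G(r,s)\geq0,\ s\leq s_0\}$ is compact and contains $(0,s_0)$, and $G(\cdot,s_*)$ is strictly concave on its domain. If $\bs x_0=\bs0$, then $s_*=r_*=0$. Otherwise $\Lambda(0)<0$, so $s_*>0$. The function $\Lambda$ is finite, concave and nondecreasing on $[0,\infty)$, hence continuous on $(0,\infty)$. In both cases $\Lambda(s_*)=0$, that is,
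\begin{equation}
\label{eq:touch}
W(r,s_*)\leq\chi(r)\ \text{ for all }r,\qquad W(r_*,s_*)=\chi(r_*).
\end{equation}

To link $r_*$ with CoBP we use the convex form of Gordon's min-max theorem \cite{TOH}. Let $\cl T,\cl V$ be compact, let $f$ be continuous, and set
\begin{align*}
P&:=\min_{\bs h\in\cl T}\max_{\bs v\in\cl V}\ \scp{\bs v}{\bs\Phi\bs h}+f(\bs h,\bs v),\\
P'&:=\min_{\bs h\in\cl T}\max_{\bs v\in\cl V}\ \|\bs h\|_2\scp{\bs\gamma}{\bs v}-\|\bs v\|_2\scp{\bs g}{\bs h}+f(\bs h,\bs v).
\end{align*}
The theorem states that $\P(P<a)\leq2\P(P'\leq a)$ for all $a$. If both sets are convex and $f$ is convex-concave, then also $\P(P>a)\leq2\P(P'\geq a)$.

\begin{lemma}
\label{lem:gordon}
Let $\cl T\subset\R^N$ be compact. Let $\cl E$ be the event that $\bs x_0+\cl T$ contains a vector consistent with $\bs x_0$. Let $\cl E'$ be the event that $\scp{\bs g}{\bs h}\geq X(\|\bs h\|_2)$ for some $\bs h\in\cl T$. Then $\P(\cl E)\leq2\P(\cl E')$. If $\cl T$ is convex, then also $1-\P(\cl E)\leq2(1-\P(\cl E'))$.
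\end{lemma}

\begin{proof}
Condition on $\bs\nu$, and take $\cl V=\B^M$ and $f=\scp{\bs v}{\bs\nu}-\frac\delta2\|\bs v\|_1$. Then $P=\min_{\bs h}\dist(\bs\Phi\bs h+\bs\nu,\cl C)$ and $P'=\min_{\bs h}(X(\|\bs h\|_2)-\scp{\bs g}{\bs h})_+$. So $\cl E=\{P=0\}$ and $\cl E'=\{P'=0\}$. Let $a\downarrow0$ and average over $\bs\nu$.
\end{proof}

We now state our main result. As in the study of minimum-norm interpolation \cite{KZSS,WDY}, the proof bounds the optimal norm and then locates the feasible vectors below that level. It needs no regularity of the norm, because all the curvature comes from $\chi$.

\begin{proposition}[Exact error]
\label{prop:exact}
Let $\at{\cdot}$ be any norm and $\bs x_0\in\B^N$ any signal with $r_*\leq\delta$. Let $1\leq t\leq cM$ and $\rho:=\delta t/M$. With probability at least $1-32e^{-t}$,
$$
\big|\,\|\bs x^*-\bs x_0\|_2-r_*\big|\ \leq\ C\big(r_*^{3/4}\rho^{1/4}+\rho\big).
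$$
\end{proposition}

\begin{proof}
The case $\bs x_0=\bs0$ is trivial, so assume $\bs x_0\neq\bs0$. Let $R:=\max(r_*,L\rho)$, where the constant $L$ is fixed below. Taking $c\leq1/L$ in the statement ensures $R\leq\delta$. The variable
$$
Y(r,s):=\max\{\scp{\bs g}{\bs h}:\bs x_0+\bs h\in\K_s,\ \|\bs h\|_2\leq r\}
$$
is concave in $r$, is $r$-Lipschitz in $\bs g$, and has mean $W(r,s)$. By Lemma~\ref{lem:chi}, there is a universal $C_1$ such that $\theta:=C_1R\sqrt t$ has the following property. For each fixed $(r,s)$ with $r\leq2R$ and $W(r,s)>-\infty$,
\begin{equation}
\label{eq:conc}
|Y(r,s)-W(r,s)|+|X(r)_+-\chi(r)|<\theta
\end{equation}
holds with probability at least $1-4e^{-t}$.

\emph{Step 1: choice of a level.} Let $s_1$ be the largest $s\in[s_*,s_0]$ with $\Lambda(s)\leq\theta$. Then either $s_1=s_0$ or $\Lambda(s_1)=\theta$. Also $G(r_*,s_1)\geq0$. For $r\leq2R$, concavity of $W$ and the bound on $\chi''$ give
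$$
\theta\geq G\big(\tfrac{r+r_*}2,s_1\big)\geq\tfrac12G(r,s_1)+c\sqrt{M/(\delta R)}\,(r-r_*)^2 .
$$
Hence $G(r,s_1)\leq-2\theta$ whenever $r\leq2R$ and $|r-r_*|\geq\zeta:=C_2R^{3/4}\rho^{1/4}$, where $C_2$ does not depend on $L$. We have $\zeta\leq C_2L^{-1/4}R$ and $\chi(R/2)\geq cR\sqrt{Lt}$. Fix $L$ so that $\zeta\leq R/2$ and $\chi(R/2)\geq\theta$.

If $R=r_*$, let $J:=(r_*-\zeta,r_*+\zeta)$ and $E:=\{r_*-\zeta,r_*+\zeta\}$. Otherwise let $J:=[0,2R)$ and $E:=\{2R\}$. In both cases $r_*\in J$, and each $b\in E$ satisfies
$$
b\leq2R,\qquad G(b,s_1)\leq-2\theta,\qquad\chi(b)\geq\theta .
$$
It suffices to prove that $\|\bs x^*-\bs x_0\|_2\in J$.

\emph{Step 2: consistent vectors of $\K_{s_1}$ have their distance to $\bs x_0$ in $J$.} The function $H(r):=Y(r,s_1)-X(r)$ is concave. Impose \eqref{eq:conc} at level $s_1$, at the radius $r_*$ and at each $b\in E$ where $W(b,s_1)$ is finite. Then $H(r_*)>-\theta$. At each such $b$ we have $X(b)>0$, so $H(b)<-\theta$. At any other $b\in E$ we have $H(b)=-\infty$.

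By concavity, $H<0$ outside $J$. So $\cl E'$ fails for the compact set $\{\bs h\in\K_{s_1}-\bs x_0:\|\bs h\|_2\notin J\}$. By Lemma~\ref{lem:gordon}, the claim of this step fails with probability at most $24e^{-t}$.

\emph{Step 3: $\K_{s_1}$ contains a consistent vector.} If $s_1=s_0$, it contains $\bs x_0$. Otherwise $G(r_1,s_1)=\theta$ for some $r_1$. Since $G(\cdot,s_1)$ is concave, nonnegative at $r_*$ and negative at $\max E$, we have $r_1\leq2R$. Under \eqref{eq:conc} at $(r_1,s_1)$, some $\bs h\in\K_{s_1}-\bs x_0$ with $\|\bs h\|_2\leq r_1$ satisfies
$$
\scp{\bs g}{\bs h}>X(r_1)_+\geq X(\|\bs h\|_2).
$$
The last inequality uses the convexity of $X$ and $X(0)\leq0$. By the convex case of Lemma~\ref{lem:gordon}, the claim of this step fails with probability at most $8e^{-t}$.

Step 3 gives $\bs x^*\in\K_{s_1}$, and Step 2 concludes the proof.
\end{proof}

For fixed $t$, the relative fluctuation of the error is thus $O((\delta/(Mr_*))^{1/4})$ when $r_*\geq\delta/M$, whatever the norm and the dimension. Since $W(\cdot,s)$ is constant on $[2,\infty)$, we always have $r_*\leq2$. The hypothesis $r_*\leq\delta$ is therefore automatic when $\delta\geq2$, as in the one-bit regime of \cite{M+}.

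\begin{corollary}[Euclidean oracle inequality]
\label{cor:oracle}
Let $\bs x_0,\bs z\in\B^N$ satisfy
$$
\epsilon:=\max\{\|\bs x_0-\bs z\|_2,\ \delta\,d(\bs z)/M\}\leq\delta/200 .
$$
Then $r_*\leq9\epsilon$. For $1\leq t\leq cM$, with probability at least $1-32e^{-t}$,
$$
\|\bs x^*-\bs x_0\|_2\leq10\,\epsilon+C\delta t/M .
$$
\end{corollary}

\begin{proof}
Suppose that $r_*>9\epsilon$, and let $m:=M\epsilon/\delta$. Since $\chi(r)/r$ increases, Lemma~\ref{lem:chi} gives
\begin{equation}
\label{eq:slope}
\chi(r_*)/r_*\geq(1-\tfrac9{200})\,3\sqrt{c_0m}>2\sqrt m .
\end{equation}
If $s_*\leq\at{\bs z}$, then $\K_{s_*}\cap\B(\bs x_0,r_*)\subset\K_{\at{\bs z}}\cap\B(\bs z,2r_*)$. By \eqref{eq:touch}, $\chi(r_*)\leq2r_*\sqrt{d(\bs z)}\leq2r_*\sqrt m$, which contradicts \eqref{eq:slope}.

If $s_*>\at{\bs z}$, then $\bs z\in\K_{s_*}\cap\B(\bs x_0,\epsilon)$, so $W(\epsilon,s_*)\geq0$. Concavity and \eqref{eq:touch} give
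$$
\chi_0(3\epsilon)\geq W(3\epsilon,s_*)\geq\frac{2\epsilon}{r_*-\epsilon}\,\chi(r_*).
$$
Thus $\chi(r_*)/r_*\leq\frac32\sqrt{3c_0m}<2\sqrt m$, which again contradicts \eqref{eq:slope}. The error bound follows from Prop.~\ref{prop:exact} and Young's inequality.
\end{proof}

For the nuclear norm, take for $\bs z$ the best rank-$k$ approximation $[\bs X_0]_k$ of a matrix $\bs X_0$. With high probability, the error is then at most a constant times
$$
\min_{k\geq1}\big\{\|\bs X_0-[\bs X_0]_k\|_F+\delta nk/M\big\},
$$
as soon as this minimum is below $c\delta$. CoBP is not given $k$, and the nuclear norm of the tail plays no role. Bounds with a Euclidean tail were known for unquantized $\ell_1$-minimization \cite{Woj} and for sparse one-bit thresholding \cite{CM}. Cor.~\ref{cor:oracle} holds for every norm.

\subsection{Non-Gaussian Matrices}
\label{sec:nongauss}

We return to the general model \eqref{eq:sg}. The program is unchanged, and no $\ell_\infty$-constraint is added.

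\begin{corollary}[Uniform error decay]
\label{cor:unif}
Let $0\leq t\leq cM$. With probability at least $1-e^{-t}$, CoBP satisfies $\|\bs x^*-\bs x_0\|_2\leq\epsilon$ for all $\bs x_0\in\B^N$ and $\epsilon\in(0,1]$ obeying \eqref{eq:cond}. On the same event, the following two statements hold.

(i) If $\K_s$ contains a unit vector, then for all $\bs x_0\in\K_s$,
$$
\|\bs x^*-\bs x_0\|_2\lesssim\Big(\frac{\delta\,w(\K_s)^2}M\Big)^{1/3}+\frac{w(\K_s)}{\sqrt M}+\frac{\delta t}M .
$$

(ii) For all $\bs x_0\in\B^N$, with $D:=d(\bs x_0)+t$ and $\ell:=\log(e+M/(\delta D))$,
$$
M\geq CD\ell\quad\Longrightarrow\quad\|\bs x^*-\bs x_0\|_2\lesssim\delta D\ell/M .
$$
\end{corollary}

\begin{proof}
The first claim is Prop.~\ref{prop:prox} with $\bs u=\bs x^*$. The error never exceeds $2$, so we may assume $\epsilon\leq1$ below.

For (i), $w:=w(\K_s)\geq\E|\gamma|$, so $\Gamma(\bs x_0,\epsilon)\leq\log(2/\epsilon)+w^2/(2\epsilon^2)\lesssim w^2/\epsilon^2$. Thus \eqref{eq:cond} holds when $\epsilon$ is a large multiple of the stated bound.

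For (ii), take $\epsilon=C\delta D\ell/M\leq\delta$ with $C$ large. Then $\Gamma(\bs x_0,\epsilon)+t\leq d(\bs x_0)\log(2/\epsilon)+t\leq D\ell$ and $1+\delta/\epsilon\leq2\delta/\epsilon$, which gives \eqref{eq:cond}.
\end{proof}

For a given $s$, the assumption in (i) costs nothing. If it fails, $\K_s$ is a ball of $\at{\cdot}$, and we can divide the signals and $\delta$ by its Euclidean radius. So (i) improves Corollaries 1 and 2 of \cite{M+}, and it is free of the logarithms in \cite{JMPS,CY}. Part (ii) gives a decay $M^{-1}\log M$ for all signals with a small descent cone, for any norm.

\section{Explicit Constants}
\label{sec:constants}

In this section $\bs\Phi$ is Gaussian. Limits are taken along sequences of problems in which all parameters may vary, and $o_\P(1)$ tends to zero in probability.

\subsection{Best Constant in the Width Bound}

For a fixed signal, the width bound of \cite{M+} has the following sharp form.

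\begin{corollary}
\label{cor:width}
Let $\bs x_0\in\K_s$ and $\bar\epsilon:=\big(\sqrt{9\pi/8}\;\delta\,w(\K_s)^2/M\big)^{1/3}$. If $\bar\epsilon/\delta\to0$ and $M\bar\epsilon/\delta\to\infty$, then
$$
\|\bs x^*-\bs x_0\|_2\leq(1+o_\P(1))\,\bar\epsilon .
$$
Equality holds for a suitable sequence of norms and signals.
\end{corollary}

\begin{proof}
By \eqref{eq:touch}, $\chi(r_*)\leq w(\K_s)=\chi_0(\bar\epsilon)$. Lemma~\ref{lem:chi} then gives $r_*\leq(1+o(1))\bar\epsilon$. Apply Prop.~\ref{prop:exact} with $t=(M\bar\epsilon/\delta)^{1/2}$.

For equality, take $\delta=1$, $N=\lceil M^{5/2}\rceil$, $\bs x_0=\bs e_1/2$, $s=1/2$ and
$$
\at{\bs u}=\max\big(|u_1|,\ M\|(u_2,\dots,u_N)\|_2\big).
$$
With $\omega:=w(\B^{N-1})/M\sim M^{1/4}$, we have $w(\K_s)\sim\omega/2$, and $\bar\epsilon$ is of order $M^{-1/6}$. Fix $y\in(0,1)$ and put $a:=y\bar\epsilon$. The face $\{u_1=\frac12-a\}$ of $\K_{1/2-a}$ has width $(\frac12-a)\omega$ and lies within $a+1/M$ of $\bs x_0$. Meanwhile $\chi(a+1/M)\leq(y^{3/2}+o(1))\,\omega/2$. For large $M$ it follows that $s_*\leq\frac12-a$, and so $r_*\geq\dist(\bs x_0,\K_{s_*})\geq a$. Hence $r_*\sim\bar\epsilon$.
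\end{proof}

\subsection{Structured Signals}

Suppose that, near $\bs x_0\neq\bs0$, the norm is close to its first-order expansion. Then $r_*$ can be computed from the subdifferential $\partial$ of the norm at $\bs x_0$. We use the Gaussian distance to its multiples, familiar from \cite{CRPW,ALMT,OTH}. Let
$$
p(\bs h):=\max_{\bs z\in\partial}\scp{\bs z}{\bs h},\qquad\mu:=\dist(\bs0,\partial)>0,\qquad\Delta(\tau):=\E\dist(\bs g,\tau\partial).
$$
For $\tau\geq0$ we have
\begin{equation}
\label{eq:dual}
\dist(\bs g,\tau\partial)=\max_{\bs h\in\B^N}\ \scp{\bs g}{\bs h}-\tau p(\bs h),
\end{equation}
which is convex in $\tau$. Also $\Delta(0)>0$, and $\Delta(\tau)\geq\tau\mu$ by Jensen's inequality. So $\tau^{-1/3}\Delta(\tau)$ has a minimizer $\tau_*>0$. Put
$$
\Delta_*:=\Delta(\tau_*),\qquad\bar r:=\frac{\sqrt{2\pi}}3\,\frac{\delta\Delta_*^2}M,\qquad\text{so that}\quad\chi_0(y\bar r)=\tfrac23y^{3/2}\,\bar r\Delta_* .
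$$

\begin{proposition}
\label{prop:cone}
Assume that $\|\bs x_0\|_2+\bar r\leq1$ and that, for some $\beta\geq0$,
$$
\at{\bs x_0+\bs h}\leq s_0+p(\bs h)+\beta\mu\bar r\qquad\text{for all }\bs h\in\bar r\B^N .
$$
If $\eta:=\beta+1/\Delta_*+\bar r/\delta\leq c$, then $|r_*/\bar r-1|\leq C\sqrt\eta$.
\end{proposition}

\begin{proof}
The convex function $\Delta$ lies above $\Delta_*(\tau/\tau_*)^{1/3}$ and touches it at $\tau_*$. So $\Delta_*/(3\tau_*)$ is a subgradient at $\tau_*$, and $\Delta(\tau)\geq\Delta_*(2+\tau/\tau_*)/3$. Put $\ell:=\bar r\Delta_*/(3\tau_*)$. The random convex function $Z(\tau):=\bar r\dist(\bs g,\tau\partial)-\tau\ell$ then has mean $z(\tau)\geq\frac23\bar r\Delta_*$.

\emph{Step 1: $\E\inf_{\tau\geq0}Z\geq\frac23\bar r\Delta_*-C\bar r$.} Work first on $[0,T]$, where $z$ has a minimum $z_0$ at some $\tau_0$. For $u>0$, let $[a,b]$ be the interval where $z\leq z_0+3u$, and let $\tau_1$ be its midpoint. With probability at least $1-8e^{-u^2/(2\bar r^2)}$, we have $|Z-z|\leq u$ at $a$, $b$, $\tau_0$ and $\tau_1$. On this event, for $\tau\in[a,b]$, convexity gives
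$$
Z(\tau)\geq2Z(\tau_1)-Z(2\tau_1-\tau)\geq2(z_0-u)-(z_0+4u)=z_0-6u .
$$
If $b<\tau\leq T$, then $z(b)=z_0+3u$, so $Z(b)>Z(\tau_0)$ and $Z(\tau)\geq Z(b)\geq z_0$. The case $\tau<a$ is symmetric. Integrate over $u$ and let $T\to\infty$.

\emph{Step 2: an upper bound on $s_*$.} By \eqref{eq:dual} and the minimax theorem,
$$
\inf_{\tau\geq0}Z(\tau)=\max\{\scp{\bs g}{\bs h}:\|\bs h\|_2\leq\bar r,\ p(\bs h)\leq-\ell\}.
$$
Since $\Delta_*\geq\tau_*\mu$, we have $\mu\bar r\leq3\ell$. So every such $\bs h$ satisfies $\bs x_0+\bs h\in\K_{\bar s}$, where $\bar s:=s_0-(1-3\beta)\ell$. By Step 1, $W(\bar r,\bar s)\geq\sqrt\lambda\,\chi_0(\bar r)$ with $\lambda:=(1-C/\Delta_*)^2$. As $W$ is concave and $W(0,s_0)=0$,
$$
W\big(\lambda\bar r,\ \lambda\bar s+(1-\lambda)s_0\big)\geq\lambda^{3/2}\chi_0(\bar r)\geq\chi(\lambda\bar r).
$$
By \eqref{eq:rstar}, $s_0-s_*\geq\lambda(1-3\beta)\ell$. Therefore $\tau_*(s_0-s_*)\geq(\frac13-C\eta)\,\bar r\Delta_*$.

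\emph{Step 3: location of $r_*$.} If $\bs x_0+\bs h\in\K_{s_*}$, then $p(\bs h)\leq s_*-s_0$. So \eqref{eq:touch} and \eqref{eq:dual} give $\chi(r_*)\leq r_*\Delta_*-\tau_*(s_0-s_*)$. The convex function
$$
F(y):=\frac{\chi(y\bar r)}{\bar r\Delta_*}-y+\frac13
$$
thus satisfies $F(r_*/\bar r)\leq C\eta$. By Lemma~\ref{lem:chi}, $F(1)\leq0$, and on $[0,2]$,
$$
F(y)\geq\tfrac13(\sqrt y-1)^2(2\sqrt y+1)-C\eta\geq c(y-1)^2-C\eta .
$$
For small $\eta$, convexity excludes $r_*/\bar r>2$. The last display then gives the claim.
\end{proof}

The first lines of the proof also show that $\min_\tau\Delta\leq\Delta_*\leq\frac32\min_\tau\Delta$. So the error is of order $\delta/M$ times $\min_\tau\Delta(\tau)^2$, the usual estimate of the number of measurements in unquantized CS.

\subsection{Low-Rank Matrices}

\begin{corollary}
\label{cor:rank}
Let $\at{\cdot}$ be the nuclear norm $\|\cdot\|_*$. Let $\bs X_0\in\R^{n\times n}$ have rank $k\geq1$ and smallest nonzero singular value $\sigma$, with $\limsup\|\bs X_0\|_F<1$. If $k/n\to0$, $M/(nk)\to\infty$ and $\delta nk/M=o(\sigma\sqrt k)$, then
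$$
\|\bs X^*-\bs X_0\|_F=\big(2\sqrt{2\pi}+o_\P(1)\big)\,\frac{\delta nk}M .
$$
\end{corollary}

\begin{proof}
By orthogonal invariance, take $\bs X_0=\diag(\bs S,\bs0)$ with $\bs S$ positive diagonal of size $k$. Split any matrix $\bs H$ into the corresponding blocks $\bs H_{ij}$. Then $\partial=\{\diag(\bs I_k,\bs Z):\|\bs Z\|_{\rm op}\leq1\}$, $\mu=\sqrt k$ and $p(\bs H)=\tr\bs H_{11}+\|\bs H_{22}\|_*$. We have
$$
\bs X_0+\bs H=\begin{pmatrix}\bs S+\bs H_{11}\\ \bs H_{21}\end{pmatrix}\bs S^{-1}\begin{pmatrix}\bs S&\bs H_{12}\end{pmatrix}
-\begin{pmatrix}\bs H_{11}\\ \bs H_{21}\end{pmatrix}\bs S^{-1}\begin{pmatrix}\bs0&\bs H_{12}\end{pmatrix}+\diag(\bs0,\bs H_{22}).
$$
In each product, split $\bs S^{-1}=\bs S^{-1/2}\bs S^{-1/2}$ and use $\|\bs P\bs Q\|_*\leq\frac12(\|\bs P\|_F^2+\|\bs Q\|_F^2)$. This gives
$$
\|\bs X_0+\bs H\|_*\leq\tr\bs S+p(\bs H)+\|\bs H\|_F^2/\sigma .
$$
So we may take $\beta=\bar r/(\sigma\sqrt k)$ in Prop.~\ref{prop:cone}.

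It remains to find $\Delta_*$. Let $\sigma_i$ be the singular values of an $(n-k)\times(n-k)$ standard Gaussian matrix, and let $T(y):=\E\sum_i(\sigma_i-y\sqrt n)_+^2$. Then
$$
\E\dist(\bs g,y\sqrt n\,\partial)^2=k(2n-k)+nky^2+T(y).
$$
The distance has variance at most one. Hence, uniformly in $y$,
$$
\Delta(y\sqrt n)^2/(nk)=2+y^2+T(y)/(nk)+o(1).
$$
The function $T$ is nonincreasing. For fixed $y>2$, $T(y)\to0$, since $\P(\sigma_1>2\sqrt n+u)\leq e^{-u^2/2}$. For fixed $y<2$, the quarter-circle law shows that $T(y)$ is of order $n^2$, so $T(y)/(nk)\to\infty$. As $y^{-2/3}(2+y^2)$ is strictly increasing for $y\geq1$, we conclude that $\tau_*\sim2\sqrt n$ and $\Delta_*^2\sim6nk$.

Thus $\bar r\sim2\sqrt{2\pi}\,\delta nk/M$. The hypotheses give $\eta\to0$, and also $\bar r\to0$ because $\sigma\sqrt k\leq1$. Prop.~\ref{prop:cone} yields $r_*\sim\bar r$, and Prop.~\ref{prop:exact} with $t=\Delta_*$ concludes.
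\end{proof}

\section{Conclusion}

For Gaussian sensing and any norm, the error of CoBP on a fixed signal concentrates around the radius $r_*$ of \eqref{eq:rstar}, provided $r_*\leq\delta$. This formula yields a Euclidean oracle inequality, the best constant in the width bound, and the exact $M^{-1}$ law for low-rank matrices. For sub-Gaussian sensing, one draw serves all signals, each at an accuracy fixed by its own local widths. That uniform result is an upper bound only, and on structured signals it exceeds the fixed-signal error by a logarithmic factor. Whether the formula for $r_*$ extends to non-Gaussian matrices is left open.

\end{document}
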